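# Three Standard Sigmoids Classify as Many Generic Points as Four Thresholds, in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag showed that, for inputs on a line, the worst-case classification power of a single-hidden-layer threshold net is doubled by direct input to output connections, and also by sigmoids. We study what remains of these two effects for generic inputs in $\mathbb R^N$, where $k$ thresholds can be relied upon to shatter at most $Nk+1$ points. The effect of direct connections fades: they raise this bound only to $(N+1)(k+1)$. The effect of sigmoids persists. With unrestricted real weights, $3m$ standard sigmoids shatter almost every set of $4Nm+1$ points, for all $N$ and $m$. When $N\ge7$ this is more points than the net has parameters. The same bound holds for every sigmoid with a rapidly decaying tail. Asymptotically in the number of units, the factor $4/3$ is also obtained for the arctangent, and $3/2$ for an explicit increasing analytic sigmoid.

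## 1 Introduction

How many hidden units does a feedforward net need in order to implement every two-coloring of $n$ points, and how does the answer depend on the kind of unit? Sontag [13] gave a worst-case comparison. With $k$ threshold units one can shatter every set of $k+1$ points. Direct connections from the input to the output raise this number to $2k+2$, and sigmoidal units raise it to at least $2k$. He derived the second fact from the first, since a sigmoid with small incoming weights imitates a direct connection.

The worst sets in that comparison lie on a line, so the result does not involve the input dimension $N$. For generic points, Baum [1] had shown that a threshold unit is worth about $N$ points. The paper [13] ends with the conjecture that sigmoids and direct connections each raise this rate to $2N$.

That conjecture was phrased for the Vapnik-Chervonenkis dimension, where one may choose the points. In that form it has been overtaken by lower bounds of order $Nk\log k$, which hold for plain threshold nets when $N\geq4$ [4]. The comparison is still meaningful for Sontag's measure $\mu$, which asks that *almost every* set be shattered. For this measure Baum's rate is the true one: $k$ thresholds give at most $Nk+1$ (Sakurai [12], Kowalczyk [8]). The question is whether sigmoids or direct connections improve on it by a factor that stays above 1 as $N$ grows.

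Counting parameters suggests that they do not. A net with $k$ hidden units has $(N+2)k+1$ parameters, so thresholds already classify nearly one point per parameter. For direct connections we confirm this expectation. For the standard sigmoid we show that it is wrong: **three sigmoids do the work of four thresholds, in every dimension.** Thus, in high dimension, the advantage of sigmoids does not come from imitating a direct connection.

It comes from their tails. Baum's construction encloses $N$ points of the smaller class in a thin slab between two nearly parallel hyperplanes. It spends two weight vectors on one direction, and a threshold cannot register the small difference between them away from the slab. A sigmoid with a tail never quite reaches its limit, so this difference remains visible, however faintly. We use three nearly parallel units. Their transitions form one slab, and their tails form a second slab in an unrelated direction.

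To our knowledge, the best previous lower bound for the standard sigmoid in high dimension was the rate $Nk$ inherited from thresholds. The best upper bound is twice the number of parameters plus one, due to Sontag [14]. We do not close the gap: the factor gained by the standard sigmoid is now known to lie between $4/3$ and $2$. Recent work on memorization treats real labels [2], [9], where smooth nets cannot exceed the parameter count, or deep nets on separated data [11].

Several ingredients are borrowed. Slabs around the smaller class are Baum's. Removing points one half-space at a time, with rapidly growing output weights, is the sequential method of [10]. Reading the sign of a sum from its dominant term is familiar from Viro's dequantization [15]. Section 8 uses differences of nearly equal units, as in [2] and [9]. Section 6 uses rapidly spreading points of the kind found in [3].

Sections 2 and 3 fix the definitions, and Section 4 states the results. After some lemmas we prove the upper bound for thresholds and then the main lower bound. Two sigmoids with slowly decaying tails are treated next, by a different method. We finish with a comparison to interpolation and some open problems.

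## 2 Dichotomies

We use the terminology of [13]. A *dichotomy* of a finite set $S\subseteq\mathbb R^N$ is a partition $(S_-,S_+)$ of $S$. A function *implements* it if the function is negative on $S_-$ and positive on $S_+$. A class $\mathcal F$ *shatters* $S$ if its members implement all dichotomies of $S$. The number
$$\mu(\mathcal F)$$
is the largest $n$ for which the shattered $n$-point sets are dense among all $n$-point sets. To bound it from above, one exhibits a nonempty open class of sets that are not shattered. Our lower bounds all hold outside a class of Lebesgue measure zero.

The main theorem needs only an explicit kind of genericity.

**Definition 2.1** A finite set $S\subseteq\mathbb R^N$ is in *strong general position* if:

**(G1)** every subset with at most $N+1$ elements is affinely independent;

**(G2)** a nonconstant affine function that vanishes at $N$ points of $S$ takes distinct values at the remaining points.

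Condition (G2) says that $\det(p_2-p_1,\dots,p_N-p_1,u'-u)\ne0$ for distinct points $p_1,\dots,p_N,u,u'$ of $S$. So these sets form an open class of full measure. Moreover, such a set stays in strong general position when one adds any point outside a certain finite union of hyperplanes.

## 3 Nets

**Definition 3.1** Let $\theta:\mathbb R\to\mathbb R$. A *$(k,\theta)$-net* is a function on $\mathbb R^N$ of the form
$$f(u)=w_0+\sum_{i=1}^k w_i\,\theta(v_i\cdot u-\tau_i),\tag{1}$$
with arbitrary real weights. A net *with direct connections* has an additional term $v_0\cdot u$.

Nets have no direct connections unless we say so. We write $\mu(k,\theta,N)$ for the measure of the class (1), and $\mu^d(k,\theta,N)$ when direct connections are allowed. The threshold function $\mathcal H$ equals 1 at positive arguments and 0 elsewhere. The *standard sigmoid* is $\sigma(x)=1/(1+e^{-x})$.

By a *sigmoid* we mean a function with distinct finite limits at $\pm\infty$. The differentiability at one point required in [13] will not be needed. Replacing $\theta(x)$ by $a\theta(\pm x)+b$, with $a\neq0$, does not change the class of nets. So we may *normalize* a sigmoid to have limit 0 at $-\infty$ and limit 1 at $+\infty$.

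**Definition 3.2** A sigmoid has a *rapid tail* if one of its normalizations $\theta$ is positive near $-\infty$ and satisfies
$$\lim_{R\to+\infty}\frac{\theta(Ra)}{\theta(Rb)}=0\qquad\text{whenever } a<b<0.\tag{2}$$

Examples are $\sigma$, $\tanh$, and the normal distribution function. More generally, (2) holds if $\theta$ is positive and log-concave near $-\infty$, because the slope of $\log\theta$ is then eventually bounded below by a positive constant. The arctangent does not have a rapid tail. Neither do $\mathcal H$ and the piecewise linear sigmoid $\pi$ of [13], which are constant near both ends.

## 4 Statement of Classification Results

Throughout, $N$, $m$ and $k$ are arbitrary positive integers.

**Theorem 1** *Let $\theta$ be a sigmoid with a rapid tail, and let $S\subseteq\mathbb R^N$ be a finite set in strong general position. Every dichotomy of $S$ in which one class has at most $2Nm$ points is implemented by a $(3m,\theta)$-net. In particular,*
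$$\mu(3m,\theta,N)\ \ge\ 4Nm+1 .$$

The next result shows that a rapid tail is not necessary, and that $4/3$ is not the limit for increasing sigmoids. Put
$$\rho(x)=\arctan x+\frac1{2(1+x^2)^2}.\tag{3}$$
This sigmoid is analytic. It is strictly increasing, because
$$\rho'(x)=\frac{(1+x^2)^2-2x}{(1+x^2)^3}>0 .$$

**Theorem 2** *For the sigmoids $\arctan$ and $\rho$,*
$$\begin{aligned}\mu(3m+1,\arctan,N)&\ \ge\ (4N+1)m+1,\\ \mu(2m+1,\rho,N)&\ \ge\ (3N+1)m+1 .\end{aligned}$$

These bounds should be compared with the following ones.

**Theorem 3** *For threshold nets,*
$$\begin{aligned}\mu(k,\mathcal H,N)&\ \le\ Nk+1,\\ \mu^d(k,\mathcal H,N)&\ \le\ (N+1)(k+1).\end{aligned}$$

The first inequality is known [8], [12], and Baum's slabs attain it for even $k$. Hence Theorem 1 gives
$$\mu(3m,\sigma,N)\ \ge\ \mu(4m,\mathcal H,N).$$
The second inequality is an equality for $N=1$, by Theorem 1 of [13]. For $N=2$ it improves the bound $4k+3$ of that paper to $3k+3$. It shows that, as $k\to\infty$, direct connections double $\mu$ only when $N=1$.

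### 4.1 A Simple Example

Take $N=100$ inputs and $k=300$ hidden units, so that (1) has $30{,}601$ parameters. With thresholds, $\mu=30{,}001$. Adding direct connections gives at most $30{,}401$. With standard sigmoids and no direct connections, every set of $40{,}001$ points in strong general position is shattered.

## 5 Some Basic Lemmas

**Lemma 5.1** Let $S$ satisfy (G1), and let $X\subseteq S$ have more than $N$ points. There are an $N$-point set $P\subseteq X$ and an affine function $\ell$ that is zero on $P$, negative on $X\setminus P$, and nonzero on $S\setminus P$.

*Proof.* The convex hull of $X$ has dimension $N$. The hyperplane of any facet contains at least $N$ points of $X$, and by (G1) at most $N$ points of $S$. ∎

**Lemma 5.2** Let $F$ be a subfield of $\mathbb R$. Let $V$ be a $d$-dimensional real space of rational functions on $\mathbb R^N$ that has a basis with coefficients in $F$. If the coordinates of $u_1,\dots,u_d$ are algebraically independent over $F$, then members of $V$ interpolate arbitrary values at these points.

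*Proof.* Let $\varphi_1,\dots,\varphi_d$ be such a basis. By linear independence, $\det(\varphi_i(x_j))$ is a nonzero rational function of $x_1,\dots,x_d$. Its coefficients are in $F$, so it is defined and nonzero at $(u_1,\dots,u_d)$. ∎

For sets of integers $I=\{i_1<\dots<i_N\}$ and $J=\{j_1<\dots<j_N\}$, write $I\le J$ if $i_r\le j_r$ for every $r$. Gale [7] proved that the bases of a matroid on an ordered set have a greatest element in this order. Applied to the dual of the row matroid of a matrix, this gives the following.

**Lemma 5.3** Let $B$ be a $(q+N)\times q$ matrix of rank $q$ whose rows are indexed by integers. Among the $N$-element sets of rows whose deletion leaves a nonsingular matrix, there is one, $I^*$, such that $I\le I^*$ for all the others. ∎

## 6 Upper Bounds

Fix $n\ge N$. For points $u_1,\dots,u_n\in\mathbb R^N$ and $J=\{j_1<\dots<j_N\}$, let
$$\Delta(J)=\det(u_{j_1},\dots,u_{j_N}).$$
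Call the sequence *spread* if every $\Delta(J)$ is positive and
$$\Delta(J')>2^n\,n!\,\Delta(J)\qquad\text{whenever } J\le J',\ J\ne J'.\tag{4}$$
This is an open condition. It holds for $u_j=(K^j,K^{2j},\dots,K^{Nj})$ when $K$ is large, since the rearrangement inequality gives
$$\Delta(J)=(1+o(1))\,K^{j_1+2j_2+\dots+Nj_N}\qquad\text{as }K\to\infty .$$

**Lemma 6.1** Let $u_1,\dots,u_n$ be spread, let $r\ge0$, and let $b_1,\dots,b_n\in\{0,1\}^r$. Put
$$g_j=w_0+w\cdot b_j+v\cdot u_j ,$$
with arbitrary real coefficients. Then at most $N+r$ indices $j$ satisfy both $b_j=b_{j+1}$ and $g_jg_{j+1}<0$.

*Proof.* Suppose that there are at least $N+r+1$ such indices. Then $v\ne0$. Let $q\le r+1$ be the rank of the corresponding rows $(1,b_j)$. Choose a set $D$ of exactly $q+N$ of these indices whose rows still have rank $q$. Let $B$ consist of $q$ independent columns of the matrix with these rows.

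For each $j\in D$ there is a point
$$z_j=(1-t_j)u_j+t_ju_{j+1},\qquad 0<t_j<1,$$
with $w_0+w\cdot b_j+v\cdot z_j=0$. Let $Z$ be the matrix with rows $z_j$. Then $Zv$ lies in the column space of $B$. Since $v\neq 0$, the square matrix $[B\,|\,Z]$ is singular.

We now compute its determinant. By multilinearity in the rows, it is a combination with positive coefficients of the numbers $\det[B\,|\,U_\kappa]$. Here $\kappa$ ranges over the maps on $D$ with $\kappa(j)\in\{j,j+1\}$, and $U_\kappa$ has rows $u_{\kappa(j)}$.

If $\kappa$ is not one-to-one, then $\kappa(j)=\kappa(j+1)$ for some $j,j+1\in D$. Since $b_j=b_{j+1}$, two rows coincide and the determinant vanishes.

Otherwise $\kappa$ is strictly increasing. Laplace expansion along the last $N$ columns gives
$$\det[B\,|\,U_\kappa]=\sum_{I\subseteq D,\ |I|=N}\beta_I\,\Delta(\kappa(I)),$$
where $\beta_I$ is the signed minor of $B$ on the rows outside $I$. It is an integer that does not depend on $\kappa$, and $|\beta_I|\le n!$.

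Let $I^*$ be given by Lemma 5.3. Whenever $\beta_I\ne0$, we have $\kappa(I)\le\kappa(I^*)$. By (4), the term for $I^*$ exceeds all the others combined in absolute value. So the determinant has the sign of $\beta_{I^*}$.

Thus all nonzero terms in the expansion of $\det[B\,|\,Z]$ have the same sign, and the term with $\kappa(j)\equiv j$ is nonzero. This contradicts singularity. ∎

*Proof of Theorem 3.* Suppose that a $(k,\mathcal H)$-net $f$, possibly with direct connections, alternates in sign along a spread sequence of length $n$. After raising the $\tau_i$ slightly, no hidden unit has argument zero at any $u_j$, and none of the values $f(u_j)$ has changed. Let $b_j\in\{0,1\}^k$ list the outputs of the hidden units at $u_j$.

By Lemma 6.1 with $r=0$, each hidden unit changes its output at most $N$ times along the sequence. Hence $b_j\ne b_{j+1}$ for at most $Nk$ indices.

Without direct connections, $f$ cannot change sign at any other index, so $n-1\le Nk$. With direct connections, Lemma 6.1 with $r=k$ allows at most $N+k$ further sign changes. In that case $n-1\le Nk+N+k$, that is, $n\le(N+1)(k+1)$.

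For every larger $n$, the spread sequences therefore give a nonempty open class of sets that are not shattered. ∎

## 7 Lower Bounds

The following lemma is the main step. In it, $X$ is the set of points that are to receive a negative output.

**Lemma 7.1** Let $\theta$ be a sigmoid with a rapid tail. Let $S$ be in strong general position, and let $X\subseteq S$ have at least $2N$ points. There are a $2N$-point set $Y\subseteq X$ and $(3,\theta)$-nets $g_R$, defined for large $R$, such that as $R\to+\infty$:

1. $g_R\to-\infty$ on $Y$;
2. $g_R\to0$ on $X\setminus Y$;
3. eventually $g_R>0$ on $S\setminus Y$.

*Proof.* Normalize $\theta$ as in Definition 3.2.

*The first hyperplane.* Take $P$ and $\ell$ from Lemma 5.1. Let $Q$ consist of the $N$ points of $X\setminus P$ at which $\ell$ is largest, and put $Y=P\cup Q$. By (G2) there is a number $a<0$ such that
$$\ell>a\ \text{ on } Q,\qquad \ell<a\ \text{ on } X\setminus Y .$$

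*The second hyperplane.* Let $y$ be a nonconstant affine function that vanishes on $Q$. By (G1), it vanishes nowhere else on $S$. After multiplying $y$ by a small positive number, we have
$$|y|<|\ell|\ \text{ on } S\setminus P,\qquad \ell+|y|<a\ \text{ on } X\setminus Y.\tag{5}$$
Next choose $\eta>0$ so small that
$$\eta<|y|\ \text{ on } S\setminus Q,\qquad \ell+\eta<0\ \text{ on } Q.\tag{6}$$

*The three units.* Define
$$G_R=\theta\bigl(R(\ell+y)\bigr)+\theta\bigl(R(\ell-y)\bigr)-\tfrac32\,\theta\bigl(R(\ell+\eta)\bigr),\qquad g_R=\frac{G_R}{\theta(Ra)} .\tag{7}$$
The denominator is positive for large $R$ and tends to zero. Each point $u\in S$ falls under one of four cases. In each of them $\ell$, $y$ and the nets are evaluated at $u$.

(a) *$\ell>0$.* By (5), all three arguments in (7) tend to $+\infty$. So $G_R\to\frac12$, and $g_R$ is eventually positive. Such a point is not in $X$.

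(b) *$u\in P$.* Here $\ell=0$ and $y\ne0$. One of the first two arguments tends to $+\infty$ and the other to $-\infty$. The third tends to $+\infty$. So $G_R\to-\frac12$, and $g_R\to-\infty$.

(c) *$u\in Q$.* Here $y=0$ and $a<\ell<\ell+\eta<0$. By (2),
$$\frac{G_R}{\theta(R(\ell+\eta))}\to-\frac32,\qquad \frac{\theta(R(\ell+\eta))}{\theta(Ra)}\to+\infty .$$
Hence $g_R\to-\infty$.

(d) *$\ell<0$ and $u\notin Q$.* By (5) and (6),
$$\ell-|y|<\ell+\eta<\ell+|y|<0 .$$
By (2),
$$\frac{G_R}{\theta(R(\ell+|y|))}\to1,$$
so $g_R$ is eventually positive. If moreover $u\in X$, then $\ell+|y|<a$ by (5), and a second use of (2) gives $g_R\to0$.

Cases (b) and (c) prove the first assertion. Case (d) proves the second. Cases (a) and (d) prove the third. ∎

*Proof of Theorem 1.* We first show, by induction on $m\ge0$, that for each $X\subseteq S$ with exactly $2Nm$ points some $(3m,\theta)$-net is negative on $X$ and positive on $S\setminus X$. For $m=0$, use the constant 1.

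For $m\geq1$, take $Y$ and $g_R$ from Lemma 7.1. The induction hypothesis gives a $(3m-3,\theta)$-net $f$ that is negative on $X\setminus Y$ and positive on the rest of $S$. Consider the $(3m,\theta)$-net $f+g_R$.

- On $Y$ it tends to $-\infty$.
- On $X\setminus Y$ it tends to the negative values of $f$.
- On $S\setminus X$ it is eventually a sum of two positive terms.

Since $S$ is finite, any sufficiently large $R$ completes the induction.

Now let a dichotomy be given in which one class has at most $2Nm$ points. Nets are closed under change of sign, so we may assume that this class is $S_-$. Add new points to $S_-$, preserving the strong general position of $S$, until it has exactly $2Nm$ points. Then apply the preceding argument with $X=S_-$.

Finally, every dichotomy of $4Nm+1$ points has a class with at most $2Nm$ points. This gives the bound on $\mu$. ∎

**Remark 7.2** Theorem 1 also holds for an unbounded activation $\theta$ that tends to 0 through positive values at $-\infty$, satisfies (2), and has $\theta(x)/x\to1$ at $+\infty$. An example is $\log(1+e^x)$.

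To see this, choose $P,Q,\ell,a,y,\eta$ as above. Let $s$ be an affine function equal to $|y|$ on $P$. Choose $\beta\in(0,2)$ with $2|y|<\beta(|y|+\eta)$ on $P$. In (7), replace $\ell$ by $\ell+s$ and $\frac32$ by $\beta$, and multiply $y,s,\eta$ by a common small positive factor. Then $G_R/R$ tends to $(2-\beta)(\ell+s)-\beta\eta>0$ in case (a), and to $2|y|-\beta(|y|+\eta)<0$ in case (b). Cases (c) and (d) go through as before. □

## 8 Some Particular Activation Functions

When a tail decays like a power, a group of units cannot be made negligible at the more distant points as it was in Lemma 7.1. We use such tails in another way. The slabs classify one part of the set, and all the tails together interpolate on the other part.

**Proposition 8.1** Let $\theta$ be a sigmoid that approaches its limit at $-\infty$ with error $O(1/|x|)$. Suppose that there are positive integers $q,d$ and a real number $c$ such that each nonconstant affine function $\ell$ has an associated $d$-dimensional space $V_\ell$ of rational functions with these properties:

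1. $V_\ell$ has a basis defined over the field generated by the coefficients of $\ell$.
2. Each nonzero member of $V_\ell$ has a pole along the hyperplane $\ell=0$, and has no other poles.
3. For each $\varphi\in V_\ell$ there are $(q,\theta)$-nets $g_R$ such that, pointwise as $R\to+\infty$,
$$g_R\to1\ \text{ where }\ell=0,\qquad R^4g_R\to\varphi+c\,\ell^{-4}\ \text{ where }\ell\ne0.$$

Then $\mu(qm+1,\theta,N)\ge(2N+d)m+1$.

*Proof.* Normalize $\theta$ without reflecting it, so that $\theta(x)=O(1/|x|)$ at $-\infty$. Let $S$ consist of $(2N+d)m+1$ points whose coordinates are algebraically independent over $\mathbb Q$. Almost every set is of this kind. Choose an affine function $h$ that is positive on a subset $A$ of $2Nm+1$ points and negative on the set $B$ of the other $dm$ points. Let $F$ be the field generated by the coordinates of the points of $A$.

Fix a dichotomy. Changing signs if necessary, we may assume that $|A\cap S_+|\le Nm$. Divide $A\cap S_+$ into $m$ groups, possibly empty, of at most $N$ points each. Choose distinct hyperplanes $\ell_j=0$, with coefficients in $F$, such that the $j$-th hyperplane meets $A$ exactly in the $j$-th group. This is possible by general position. A group of $N$ points determines its hyperplane, and a smaller group has infinitely many. By algebraic independence, none of these hyperplanes meets $B$.

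By property 2, the sum of the spaces $V_{\ell_j}$ is direct, so it has dimension $dm$. Lemma 5.2 provides $\varphi_j\in V_{\ell_j}$ such that
$$\sum_{j=1}^m\bigl(\varphi_j+c\,\ell_j^{-4}\bigr)=\pm1\quad\text{on } B\cap S_\pm .$$
Let $g_{j,R}$ be the corresponding nets, and put
$$f_R=\sum_{j=1}^m g_{j,R}-\tfrac12\,\theta(R^5h).$$
This is a $(qm+1,\theta)$-net. On $A\cap S_\pm$ it tends to $\pm\frac12$. On $B$ its last term is $O(R^{-5})$, so $R^4f_R\to\pm1$ on $B\cap S_\pm$. Hence $f_R$ implements the dichotomy for large $R$. ∎

*Proof of Theorem 2.* Both sigmoids approach their limits with error $O(1/|x|)$. We verify the other hypotheses of Proposition 8.1.

For $\rho$, take $q=2$ and
$$V_\ell=\{\,y/\ell^2 : y\text{ affine}\,\}.$$
This space has dimension $N+1$ and satisfies properties 1 and 2. Let
$$g_R=\rho(R\ell+R^{-2}y)+\rho(-R\ell).$$
Where $\ell=0$, this tends to $2\rho(0)=1$. Elsewhere, the two arctangents in (3) add up to $R^{-4}y/\ell^2+o(R^{-4})$, and the two rational terms add up to $R^{-4}\ell^{-4}+o(R^{-4})$. So property 3 holds with $c=1$.

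For the arctangent, take $q=3$ and
$$V_\ell=\{\,(y_1\ell+y_2)/\ell^3 : y_1,y_2\text{ affine}\,\}.$$
The numerator vanishes identically only when $y_1$ is constant and $y_2=-y_1\ell$. So the dimension is $2N+1$. Property 1 is clear, and property 2 holds because the numerator has degree at most 2.

Define
$$\Phi(t;a,b)=\arctan(t+a)-2\arctan\frac t2+\arctan\frac{t+b}3 .$$
As $x\to\pm\infty$, one has $\arctan x=\pm\frac\pi2-x^{-1}+\frac13x^{-3}+O(|x|^{-5})$. Therefore, as $|t|\to\infty$ and uniformly for bounded $a,b$,
$$\Phi(t;a,b)=\frac{a+3b}{t^2}+\frac{4-a^2-3b^2}{t^3}+\frac{a^3-a+3b^3-27b}{t^4}+O(|t|^{-5}).\tag{8}$$
The first two coefficients vanish at $a_0=-\sqrt3$, $b_0=1/\sqrt3$, where the third equals $-32/\sqrt3$. Also,
$$\gamma:=\Phi(0;a_0,b_0)=\arctan\frac1{3\sqrt3}-\arctan\sqrt3\ \ne\ 0 .$$

Given affine functions $y_1,y_2$, let $a$ and $b$ be the affine functions
$$b=b_0-\frac{\gamma\,y_2}{8\sqrt3\,R},\qquad a=-3b+\frac{\gamma\,y_1}{R^2}.$$
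Then
$$a+3b=\gamma y_1R^{-2},\qquad 4-a^2-3b^2=\gamma y_2R^{-1}+O(R^{-2}).$$
The $(3,\arctan)$-net $g_R=\gamma^{-1}\Phi(R\ell;a,b)$ tends to 1 where $\ell=0$. Elsewhere, by (8),
$$R^4g_R\ \to\ \frac{y_1}{\ell^2}+\frac{y_2}{\ell^3}-\frac{32}{\sqrt3\,\gamma\,\ell^4}.$$
This is property 3. ∎

## 9 Interpolation

One theme of [13] is that classification and interpolation need not benefit equally from a change of architecture. In high dimension, the standard sigmoid itself separates the two tasks.

**Corollary 9.1** Let $N\ge7$ and $n=4Nm+1$. The $(3m,\sigma)$-nets shatter every $n$-point set in strong general position. There is no $n$-point set on which they can approximately interpolate arbitrary real values.

*Proof.* The first statement is Theorem 1. These nets have $3m(N+2)+1$ parameters, which is less than $n$ when $N\ge7$. Their value vectors on a fixed set form the image of the parameter space under a map definable in the real exponential field. That structure is o-minimal [16]. So the image has dimension less than $n$ and is nowhere dense in $\mathbb R^n$; see [5]. ∎

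Thus the attainable values can have codimension close to $n/4$ or more and still meet all $2^n$ orthants. In particular, the limit of one label per weight proposed in [6] does not hold for single-hidden-layer sigmoidal nets with real weights.

## 10 Conclusions and Remarks

To summarize, let
$$c(\theta)=\liminf_{N\to\infty}\ \liminf_{k\to\infty}\ \frac{\mu(k,\theta,N)}{Nk},$$
and define $c^d$ in the same way for nets with direct connections. This is the number of generic points classified per weight in high dimension. Our results, together with Baum's lower bound and the upper bound of [14], give
$$c(\mathcal H)=c^d(\mathcal H)=1,\qquad \tfrac43\le c(\sigma)\le2,\qquad c(\arctan)\ge\tfrac43,\qquad c(\rho)\ge\tfrac32 .$$
The bound $4/3$ holds for every sigmoid with a rapid tail.

These are results about representation. The weights in (7) grow rapidly from one step of the induction to the next, and we claim nothing for bounded precision or for a fixed margin with bounded weights.

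Two problems remain open. The first is the value of $c(\sigma)$. Full doubling would mean $c(\sigma)=2$. We doubt that this holds. In all our constructions the gain is about $N$ points for each group of nearly parallel units, and a group has at least two members, which suggests a ceiling of $3/2$. We have no proof of such a bound.

The second problem is whether tails are needed at all. Our methods do not apply to the piecewise linear sigmoid $\pi$, and we do not know whether $c(\pi)>1$.
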